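\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\IAP}{\mathrm{IAP}}
\newcommand{\at}{\mathrm{at}}
\newcommand{\Shift}{\mathrm{Shift}}
\newcommand{\peq}{\mathrel{{+}{=}}}
\newcommand{\meq}{\mathrel{{-}{=}}}

\title{Violation Graphs in Integer Addition Planning:\\ Exact Conditions for NP-Completeness and for Decidability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Planning with constant additive effects on integers is undecidable. Helal and Lakemeyer (2023) proposed to restrict the way in which actions violate each other's preconditions. In this paper, we classify all fragments defined by the violation graph on the actions that have preconditions, where the goal, the registers and the remaining actions are unrestricted. We first show that, in an acyclic graph, the number of separate runs that an action needs is in the worst case exactly the number of walks starting from it. We then prove that a fragment is decidable if and only if, in each of its graphs, at most one vertex can reach a cycle. Finally, we prove, without complexity assumptions, that a fragment is in NP if and only if its graphs have polynomially many walks. This corrects the earlier classification: of two fragments that were stated to be NP-complete, one is NEXPTIME-complete and the other is undecidable.
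\end{abstract}

\section{Introduction}
Suppose that a kettle is warmed by repeating an action \textit{heat}. If we only want boiling water, all repetitions can be done in one run, and we just have to calculate their number. If we also want to brew green tea on the way, two runs are needed, because too much heating destroys the precondition of \textit{brew}. We say that \textit{heat} \textit{violates} \textit{brew}. An action that in turn violates both of them may be needed before, between and after all of their runs. So the need for repetitions propagates backwards along violations, and it can multiply on the way.

Helal and Lakemeyer \cite{hl23} introduced this relation for \textit{integer addition planning} (IAP), a form of Hoffmann's restricted tasks \cite{h03}. They proved that IAP without violations is NP-complete. They call an instance $k$-IAP if its longest violation cycle has length $k$. Their main result states that $0$-IAP and $1$-IAP are NP-complete as well, and they leave larger $k$ open.

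We will see that the decisive quantity is the number of \textit{walks} of violations. Consider the violation graph on the non-goal actions that have preconditions. For an arbitrary non-empty class $\Hc$ of directed graphs, let $\IAP(\Hc)$ be plan existence for the instances whose graph is in $\Hc$, with no other restriction. We prove the following.
\begin{itemize}
\item $\IAP(\Hc)$ is in NP, and then NP-complete, iff the number of walks in the graphs of $\Hc$ is bounded by a polynomial in their number of vertices (Theorem~\ref{th:np}).
\item $\IAP(\Hc)$ is decidable iff each graph of $\Hc$ has at most one vertex from which a cycle is reachable. If it is decidable and some graph has a cycle, then it is Ackermann-complete (Corollary~\ref{cor:dec}).
\end{itemize}
Both equivalences are unconditional, so neither fragment can be enlarged by any other condition on this graph. They also show that Corollaries 2 and 3 of \cite{hl23} do not hold. In fact, $0$-IAP is NEXPTIME-complete, and $k$-IAP is undecidable for every $k\geq1$.

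\textbf{Paper outline:} Section 3 defines the problem and the tools for our reductions. In Section 4, we determine how many ordered copies of an action are needed. We characterize the decidable fragments in Section 5 and the NP-complete fragments in Section 6.

\section{Related Work}
Numeric planning is undecidable under strong restrictions on preconditions and effects \cite{h02}, and with very few variables \cite{ghjs23}. Decidable fragments have been obtained by restricting the causal structure \cite{sgj23}, by allowing only two variables \cite{hl25}, and by keeping variables non-negative in the manner of Petri nets \cite{db24}. Lauer \cite{l25} obtains membership in NP from explicit bounds on action repetitions. Our fragments allow any number of registers, negative values, equality tests and unboundedly many repetitions. That acyclicity need not make planning easy is known from propositional planning, which stays PSPACE-complete for acyclic causal graphs \cite{jjl14}.

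The closest work is \cite{hl23}. From it we take the violation relation and the idea of fixing the ordered copies of actions and calculating their multiplicities by Integer Linear Programming (ILP). Its authors continued this study under the name \textit{numeric additive planning} \cite{hl24}. Our corrections concern the 2023 text; we have not checked them against the individual statements of the later paper.

Several of our tools come from outside planning. We use the Ackermann-completeness of reachability in vector addition systems \cite{ls19,co21,l21} and the Steinitz lemma \cite{gs80}. Our undecidability proof starts from Hilbert's tenth problem \cite{m70}. Karimov, Ouaknine and Worrell \cite{kow27} compute squares in linear constraint loops by summing the values of a counter that rises and then falls. We use such a sum too, but enforce only a lower bound with it. The matching upper bound comes from the classical weak multiplication of Petri nets \cite{h76}. Finally, Lemma~\ref{lem:frame} adapts an argument of Daligault and Thomass\'e \cite{dt09} about trees with many leaves, and the diagonalization in Theorem~\ref{th:np} is the witness-chaining argument of Fortnow and Santhanam \cite{fs11}.

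\section{Integer Addition Planning}
\begin{definition}
An IAP instance $I$ consists of finite sets $A$ of actions and $R$ of registers, effects $\sigma:A\times R\to\Z$, lower bounds $\pi:A\times R\to\Z\cup\{-\infty\}$, an initial situation $S_0:R\to\Z$, and a goal action $g\in A$. An action $a$ is applicable in a situation $S$ iff $S(x)\geq\pi(a,x)$ for all $x\in R$, and applying it adds $\sigma(a,x)$ to each $x$. A solution is an action list that can be applied from $S_0$ and ends with $g$.
\end{definition}
Numbers are written in binary. An upper bound on $x$ is a lower bound on a register that holds $-x$. We assume that $g$ has no effects and occurs only at the end of a solution. Otherwise, we add a copy of $g$ without effects and make it the goal.

\begin{definition}
An action $a$ violates $b$ (denoted $a\sim b$) iff $\sigma(a,x)<0$ and $\pi(b,x)>-\infty$ for some $x\in R$. An action other than $g$ is guarded if it has a finite bound, and free otherwise. The violation graph of $I$ has the guarded actions as vertices and an edge $a\to b$ iff $a\sim b$.
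\end{definition}
Graphs are finite and directed unless we say otherwise. A cycle has no repeated vertices, and a loop is a cycle of length $1$. Nothing violates a free action, and $g$ violates nothing. Hence all $\sim$-cycles lie in the violation graph, and $I$ is a $k$-IAP instance iff the longest cycle of this graph has length $k$, where $k=0$ means that there is none.

\begin{definition}
For a vertex $a$ of a graph $H$, let $N(a)$ be the set of its out-neighbors, and let $w(a)\in\N\cup\{\infty\}$ be the number of walks that start in $a$, including the walk of length $0$. Let $W(H):=\sum_a w(a)$, and let $\kappa(H)$ be the number of vertices with $w(a)=\infty$.
\end{definition}
Notice that $w(a)=\infty$ iff a cycle is reachable from $a$, and that
\begin{equation}\label{eq:w}
w(a)=1+\sum_{b\in N(a)}w(b).
\end{equation}
We identify isomorphic graphs. Since $\Hc$ is an arbitrary class, an algorithm for $\IAP(\Hc)$ only has to be correct on the instances whose violation graph is in $\Hc$.

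\begin{example}\label{ex:kettle}
Our running example is the kettle, with the actions fill, heat and brew, each written as a pair of preconditions and effects. All registers start at $0$.
\begin{align*}
f&:=(\{\},\{\mathbf{water}\peq1\}) & h&:=(\{\mathbf{water}\geq1\},\{\mathbf{temp}\peq1\})\\
b&:=(\{\mathbf{temp}=2\},\{\mathbf{tea}\peq1\}) & g&:=(\{\mathbf{tea}\geq1,\mathbf{temp}\geq4\},\{\})
\end{align*}
The action $f$ is free. The violation graph is $h\to b$, so $w(b)=1$ and $w(h)=2$.
\end{example}

\subsection{Counting Conditions}
At any moment of an action list, let $\#a$ be the number of occurrences of $a$ so far. A statement \textit{at} an occurrence refers to the moment just before it. We can give an action $b$ any precondition
$$\sum_{a\neq g}\gamma_a\,\#a\geq\delta$$
with integer coefficients, by using a new register $x$ with $S_0(x)=0$, $\sigma(a,x)=\gamma_a$ and $\pi(b,x)=\delta$. Such a \textit{counting condition} makes $a$ violate $b$ iff $\gamma_a<0$. An equation stands for two inequalities. All our reductions will be written with counting conditions. Those that mention only free actions add no edges to the violation graph, and neither do those of $g$.

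\begin{lemma}\label{lem:pad}
Given an instance $I$ and a graph $H$ that contains its violation graph as a specified subgraph, we can compute in polynomial time an instance with violation graph $H$ that is solvable iff $I$ is.
\end{lemma}
\begin{proof}
Add a free action $p$ and one action for each missing vertex, all without effects on the old registers. Let each vertex $b$ of $H$ require $\#p\geq\sum_{a\to b}\#a$, where the sum ranges over the edges of $H$ into $b$. The violation graph is now $H$. An old solution becomes a new one if we put enough occurrences of $p$ in front of it. Deleting the added actions from a new solution gives an old one.
\end{proof}

\subsection{Finite Control}
Let $\Gamma$ be a graph without loops, possibly with parallel edges, and with a start node $q_0$. To distinguish it from violation graphs, we call it a \textit{control graph} and its vertices \textit{nodes}. We introduce a free action for each edge $e$ and define
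$$\tau:=\sum_e\#e,\qquad \at_q:=[q=q_0]+\sum_{e\text{ enters }q}\#e-\sum_{e\text{ leaves }q}\#e,$$
where $[q=q_0]$ is $1$ if $q=q_0$ and $0$ otherwise.

\begin{lemma}\label{lem:control}
Consider an action list with $m$ occurrences of edge actions. Suppose that for each $j\in\{1,\dots,m\}$ there is a moment at which $\tau=j$ and $\at_q\geq0$ for all $q$. Then the edge actions form a walk from $q_0$. Whenever they form such a walk, at every moment $\at_q$ is $1$ for the current node and $0$ for all other nodes.
\end{lemma}
\begin{proof}
The second claim follows by telescoping. For the first, suppose that the first $j-1$ edges form a walk from $q_0$ to $q$. If the $j$-th edge left a node $q'\neq q$, then, as it is not a loop, we would have $\at_{q'}=-1$ at all moments with $\tau=j$.
\end{proof}

A \textit{vector addition system with states} (VASS) is a control graph whose edges add constant integers to a finite set of counters. A \textit{run} is a walk along which all counters stay non-negative. For given initial values, each counter is an affine expression in the counts $\#e$, so it can be used in counting conditions. We allow loops in a VASS. They can be removed, without changing the counter values along runs, by taking two copies of every node and letting every edge switch between the copies. Then $\at_q$ denotes the sum over both copies of $q$.

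\section{Ordered Copies and Walks}
A \textit{block} of $a$ in an action list is a maximal sequence of consecutive occurrences of $a$. Blocks play the role of the \textit{ordered copies} of \cite{hl23}: once their order is known, their lengths can be calculated by ILP.

\begin{lemma}\label{lem:blocks}
Every solution of an IAP instance can be permuted into a solution in which each guarded action $a$ has at most $w(a)$ blocks.
\end{lemma}
\begin{proof}
We treat the guarded actions with finite $w(a)$ in order of increasing $w(a)$. When we reach $a$, we have $a\notin N(a)$, and each $b\in N(a)$ already has at most $w(b)$ blocks. By (\ref{eq:w}), these blocks cut the list before $g$ into at most $w(a)$ pieces. In each piece that contains $a$, we move all occurrences of $a$ to the left until they form one block with the first of them.

The first occurrence is still applicable, and so are the others, because $a\nsim a$. Any other action of the piece is preceded by the same actions as before and possibly by more occurrences of $a$, which does not violate it. The situations at the ends of the pieces are unchanged. So we obtain a solution with at most $w(a)$ blocks of $a$. No block of another action has been split.
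\end{proof}
\textit{In Example~\ref{ex:kettle}, this turns $[f,h,f,h,b,h,f,h,g]$ into $[f,h,h,f,b,h,h,f,g]$.}

Next, we show that the bound is attained for every acyclic graph. The difficulty is that only $g$ and the out-neighbors of $a$ may bound $\#a$ from above. We therefore enclose each occurrence of $a$ between two free actions, whose counts every action may read.

\begin{definition}
The clock of an acyclic graph $K$ is the instance with a guarded action $a$ and free actions $o_a$ (open) and $s_a$ (shut) for each vertex $a$. Each vertex $b$ requires:
\begin{enumerate}
\item[(C1)] $\#o_b=\#s_b+1$, and $\#o_a=\#s_a$ for all vertices $a\neq b$;
\item[(C2)] $\#a=\#s_a=1+\sum_{b'\in N(a)}\#s_{b'}$ for each edge $a\to b$.
\end{enumerate}
The goal requires $\#a=\#o_a=\#s_a=1+\sum_{b\in N(a)}\#b$ for all vertices $a$.
\end{definition}
The violation graph of the clock is exactly $K$.

\begin{lemma}\label{lem:clock}
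The clock of $K$ is solvable. In each solution, for each vertex $a$:
\begin{enumerate}
\item[(i)] $a$ occurs $w(a)$ times, and $\#s_a=j-1$ at its $j$-th occurrence;
\item[(ii)] the occurrences of $a$ alternate with the occurrences of actions from $N(a)$, starting and ending with $a$.
\end{enumerate}
\end{lemma}
\begin{proof}
Consider a solution. By the goal and (\ref{eq:w}), each $a$ occurs $w(a)$ times. We prove the rest by induction on $w(a)$.

First, notice that (i) for a vertex $b$ implies $\#s_b=\#b$ at every occurrence of every vertex. At occurrences of $b$ this is (i). At an occurrence of another vertex, let $j=\#b$. The $j$-th occurrence of $b$, if $j>0$, gives $\#o_b\geq j$. The next occurrence of $b$, or the goal if there is none, gives $\#s_b\leq j$. By (C1), both counts equal $j$.

Now assume (i) for all $b\in N(a)$. These actions occur $w(a)-1$ times in total. At the $j$-th of these occurrences, $\sum_{b\in N(a)}\#s_b=j-1$, so (C1) and (C2) give
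$$\#a=\#o_a=\#s_a=j.$$
The same equations hold at the start for $j=0$ and at the goal for $j=w(a)$. Thus the $j$-th occurrence of $a$ lies between the moments numbered $j-1$ and $j$, which is (ii). At this occurrence, $\#s_a\geq j-1$, $\#o_a\leq j$ and $\#o_a=\#s_a+1$, which gives (i).

To construct a solution, start with the empty list and treat the vertices in order of increasing $w(a)$. Insert $a$ once directly before each occurrence of an action from $N(a)$, and once at the end. When all vertices are treated, replace each $a$ by $o_a,a,s_a$ and append $g$. Then (C1) and the goal hold. At the $j$-th occurrence of an action from $N(a)$, we have $\#a=\#s_a=j$ and $\sum_{b\in N(a)}\#s_b=j-1$, so (C2) holds.
\end{proof}
\textit{For the graph $h\to b$ of Example~\ref{ex:kettle}, this solution is $[o_h,h,s_h,o_b,b,s_b,o_h,h,s_h,g]$.}

\begin{theorem}\label{th:copies}
Let $H$ be acyclic. Every solvable instance with violation graph $H$ has a solution with at most $w(a)$ blocks of each guarded action $a$. For some solvable instance with violation graph $H$, every solution has exactly $w(a)$ blocks of each guarded action $a$.
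\end{theorem}
\begin{proof}
The first claim is Lemma~\ref{lem:blocks}. The clock of $H$ satisfies the second by Lemma~\ref{lem:clock}.
\end{proof}

\begin{corollary}\label{cor:upper}
Solvability of instances $I$ with an acyclic violation graph $H$ can be decided in nondeterministic time polynomial in $W(H)$ and the size of $I$.
\end{corollary}
\begin{proof}
Take a solution with at most $W(H)$ blocks of guarded actions. Sorting each maximal sequence of free actions keeps it a solution. It then has at most $(W(H)+1)|A|$ blocks before $g$. We compute $W(H)$ by (\ref{eq:w}), guess the action of each block, and introduce a positive integer variable for its length. No action violates itself, so it suffices to check the preconditions at the beginning of each block and at $g$. These are linear inequalities in the variables, and ILP feasibility is in NP \cite{p81}.
\end{proof}

\section{Decidable Fragments of IAP}
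We now turn to graphs with cycles. If $\kappa(H)=1$, then the only cycle is a loop at some vertex $c$, and no other vertex has an edge into $c$.

\textit{In Example~\ref{ex:kettle}, let heating evaporate water, i.e., give $h$ the effect $\mathbf{water}\meq1$. This adds a loop at $h$, and $\kappa=1$. If instead $b$ requires and consumes tea leaves, we get a loop at $b$, which both vertices can reach, and $\kappa=2$. Both variants are $1$-IAP instances, but their graphs lie on different sides of the decidability boundary.}

\subsection{One Vertex Reaches a Cycle}
VASS reachability asks for a run between two given nodes with given initial and final counter values. It is Ackermann-complete, i.e., complete for the class $\mathbf{F}_\omega$ under primitive recursive reductions \cite{ls19,co21,l21}. In particular, it is decidable but not primitive recursive. We also need the Steinitz lemma \cite{gs80}: for any norm on $\mathbb{R}^d$, finitely many vectors of norm at most $1$ with sum $0$ can be ordered so that all partial sums have norm at most $d$.

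\begin{theorem}\label{th:ack}
Solvability of the instances whose violation graph has $\kappa\leq1$ is in $\mathbf{F}_\omega$. For every graph $H$ with $\kappa(H)=1$, $\IAP(\{H\})$ is Ackermann-complete.
\end{theorem}
\begin{proof}
For hardness, take the edge actions of a VASS and one guarded action $c$. It requires $\tau=\#c+1$ and that all $\at_q$ and all counters are non-negative. The goal requires $\tau=\#c$, the target node and the target counter values. By Lemma~\ref{lem:control}, the edge actions of a solution form a run to the target. Conversely, a run $e_1,\dots,e_m$ to the target gives the solution $[e_1,c,\dots,e_m,c,g]$. The violation graph is a single loop, so Lemma~\ref{lem:pad} applies.

For the upper bound, Corollary~\ref{cor:upper} covers $\kappa=0$. So let $c$ be the only vertex with $w(c)=\infty$, and let $W_0:=\sum_{a\neq c}w(a)$. The walks counted here lie in an acyclic graph and are determined by their vertex sets, so $W_0\leq2^{|A|}$. We give each pair $(a,x)$ with $\pi(a,x)>-\infty$ a private copy of $x$, call $a$ its \textit{owner}, and drop all other registers. Let $d$ be the number of registers, and let $\Delta\geq1$ bound the absolute values of all effects. By shifting the initial values, we make every finite bound equal to $B:=(2d+1)\Delta$. This changes neither the solutions nor the violation graph.

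Call an occurrence of the owner of $x$ \textit{critical} for $x$ if it is the first one, or if $x$ was negative at some moment since the previous one. We claim that a solvable instance has a solution with at most $W_0+1$ critical occurrences for each register. Start with a solution from Lemma~\ref{lem:blocks}. For an owner other than $c$, the claim holds because only the first occurrence in a block can be critical. Among the gaps between successive occurrences of $c$, at most $W_0$ contain a guarded action. Consider any other non-empty gap, with effect vectors $v_1,\dots,v_m$ and sum $v$. The vectors $v_i-v/m$ have sum $0$ and maximum norm at most $2\Delta$. By the Steinitz lemma, we can reorder the gap so that every situation in it is within distance $2d\Delta$ of the line segment between its first and last situation. This is allowed, since all its actions are free. A register owned by $c$ is at least $B-\Delta=2d\Delta$ at both ends, so it now stays non-negative in the gap. This proves the claim.

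Next, we describe a VASS with zero tests. It represents each register $x$ as a difference $x^+-x^-$ of two counters. Its control stores a flag for each register, which is initially off. It has three kinds of moves:
\begin{itemize}
\item Add $1$ to both $x^+$ and $x^-$, or subtract $1$ from both, and turn the flag of $x$ off.
\item Test $x^-=0$ and turn the flag of $x$ on.
\item Apply an action $a$. For each $x$ owned by $a$, this needs the flag of $x$ to be on, and checks $x^+\geq B$ by subtracting and re-adding $B$. Then $\sigma(a,x)$ is added to $x^+$ for all $x$.
\end{itemize}
The control permits at most $E:=d(W_0+1)$ tests in total and accepts after applying $g$. When the flag of $x$ is on, $x^-=0$. Hence an accepting run gives a solution. Conversely, take the solution from the claim. For each $x$, the occurrences of its owner cut the list into intervals. At the beginning of each interval that ends in a critical occurrence, and of the last interval, we raise $x^+$ and $x^-$ far enough to keep $x^+$ non-negative in that interval. Just before a critical occurrence, we lower both until $x^-=0$, which is possible as $x\geq B$, and make the test. In the other intervals $x$ stays non-negative, and its flag stays on. This gives an accepting run.

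Finally, we remove the tests in the standard way. We keep $E+1$ copies of all counters, and each move acts on all copies that are not yet retired. The $i$-th test retires copy $i$: its counters other than the tested one may be decremented arbitrarily, and afterwards the copy is never changed again. After acceptance, the remaining copies may be decremented arbitrarily. All counters can end at $0$ iff all tests were correct. This is a reduction to VASS reachability in elementary time.
\end{proof}

\subsection{Two Vertices Reach a Cycle}
If $\kappa(H)\geq2$, we can force two guarded actions to take turns for arbitrarily long. As before, $\tau$ counts the edge actions of a control graph.

\begin{lemma}\label{lem:turns}
Let $\kappa(H)\geq2$. There is a list $\rho$ of at least two distinct vertices, with first vertex $z$ and last vertex $c$, and there are counting conditions for these vertices and $g$ whose violation graph is a subgraph of $H$, such that:
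\begin{enumerate}
\item[(i)] in every solution that ends with $\tau=m$, the occurrences of $z$ and $c$ form the list $[z,c]^m$, and $\tau=j$ at the $j$-th occurrence of $c$;
\item[(ii)] for every $m$, all conditions are satisfied by $\rho^m$, with one edge action inserted directly before each $c$ and with $g$ appended.
\end{enumerate}
\end{lemma}
\begin{proof}
The goal requires $\#a=\tau$ for each $a$ in $\rho$. There are three cases.
\begin{itemize}
\item $H$ has a cycle of length $k\geq2$. Name its vertices so that its edges are $c_{i+1}\to c_i$ for $i<k$ and $c_1\to c_k$, and let $\rho:=[c_1,\dots,c_k]$. For $i<k$, the action $c_i$ requires $\#c_{i+1}\leq\#c_i$. The action $c_k$ requires $\#c_1\leq\#c_k+1$ and $\tau=\#c_1$. Then the $j$-th $c_i$ precedes the $j$-th $c_{i+1}$, and the $j$-th $c_k$ precedes the $(j+1)$-th $c_1$.
\item $H$ has loops at two vertices $z$ and $c$. Let $\rho:=[z,c]$. The action $z$ requires $\#z\leq\#c$, and $c$ requires $\#z\geq\#c+1$ and $\tau=\#c+1$. Each of them violates only itself. The $j$-th $z$ precedes the $j$-th $c$, which precedes the $(j+1)$-th $z$.
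\item Otherwise, the only cycle is a loop at a vertex $c$. Another vertex reaches it, so there is an edge $z\to c$ with $z\neq c$. Let $\rho:=[z,c]$, and let $c$ require $\#z=\tau=\#c+1$.
\end{itemize}
In each case this gives (i), and (ii) follows by substituting the counts.
\end{proof}

\begin{theorem}\label{th:undec}
For every graph $H$ with $\kappa(H)\geq2$, $\IAP(\{H\})$ is undecidable.
\end{theorem}
\begin{proof}
It is undecidable whether a polynomial equation with integer coefficients has a solution over $\N$ \cite{m70}. By naming intermediate results and using $2st=(s+t)^2-s^2-t^2$, the following is undecidable as well. Given a system $\Lambda$ of linear equations in $x_1,y_1,\dots,x_\ell,y_\ell$, does it have a solution over $\N$ with $y_i=x_i^2$ for all $i$?

We build a VASS with counters $x_i,y_i,u_i,r_i,p_i,p'_i$, all initially $0$. For each $i\leq\ell$, it has nodes $1_i,\dots,5_i$ and the following edges:
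\begin{center}
\begin{tabular}{l|l}
Edge & Effects\\ \hline\hline
loop at $1_i$ & $x_i\peq1$, $u_i\peq1$, $r_i\peq1$, $p_i\peq1$\\
loop at $2_i$ & $u_i\meq1$\\
$3_i\to4_i$ & $r_i\meq1$\\
loop at $4_i$ & $p_i\meq1$, $p'_i\peq1$, $y_i\peq1$\\
loop at $5_i$ & $p'_i\meq1$, $p_i\peq1$\\
$1_i\to2_i$, $2_i\to3_i$, $4_i\to5_i$, $5_i\to3_i$, $3_i\to1_{i+1}$ & none
\end{tabular}
\end{center}
The start node is $1_1$, and $1_{\ell+1}$ is an additional final node. Call a run \textit{complete} if it ends there with all $u_i=0$. For a complete run with $m$ edges, let $U_j$ be the value of $\sum_iu_i$ after $j$ edges. Then the final counter values satisfy
\begin{equation}\label{eq:square}
y_i\leq x_i^2\ \text{ for all }i,\qquad\sum_{j=1}^mU_j=\sum_i(x_i^2+x_i).
\end{equation}
Indeed, the edge $3_i\to4_i$ is used at most $x_i$ times. Each visit to $4_i$ adds at most $x_i$ to $y_i$, because $p_i+p'_i=x_i$. The non-zero values of $u_i$ after the successive edges are $1,\dots,x_i,x_i,\dots,1$, which gives the sum. Moreover, for every choice of $x_1,\dots,x_\ell$, some complete run ends with $y_i=x_i^2$ for all $i$.

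We take the conditions of Lemma~\ref{lem:turns} for this VASS, two more free actions $\alpha,\beta$, and the following additional conditions:
\begin{itemize}
\item $z$ requires $\#\beta\geq\#\alpha$.
\item $c$ requires $\#\alpha\geq\#\beta+\sum_iu_i$, and that all $\at_q$ and all counters are non-negative.
\item $g$ requires the final node, $u_i=0$ for all $i$, the system $\Lambda$, and $\#\alpha\leq\sum_i(y_i+x_i)$.
\end{itemize}
They mention only free actions, so the violation graph remains a subgraph of $H$.

Consider a solution. By Lemmata~\ref{lem:control} and~\ref{lem:turns}, its edge actions form a complete run. Let $\alpha_j$ be the value of $\#\alpha$ at the $j$-th $c$, and let $\alpha_0:=0$. From the $j$-th $z$ on, $\#\beta\geq\alpha_{j-1}$. Hence $\alpha_j\geq\alpha_{j-1}+U_j$, and the goal gives
$$\sum_i(x_i^2+x_i)=\sum_jU_j\leq\alpha_m\leq\sum_i(y_i+x_i).$$
With (\ref{eq:square}), this forces $y_i=x_i^2$ for all $i$, and these values solve $\Lambda$.

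Conversely, given such a solution of $\Lambda$, take a complete run that ends with these values, and use its edges in the list of Lemma~\ref{lem:turns}(ii). Insert $U_j$ occurrences of $\alpha$ directly before the $j$-th $c$ and $U_j$ occurrences of $\beta$ directly after it. By (\ref{eq:square}), all conditions hold. Lemma~\ref{lem:pad} completes the reduction.
\end{proof}

\begin{corollary}\label{cor:dec}
$\IAP(\Hc)$ is decidable iff $\kappa(H)\leq1$ for all $H\in\Hc$. If this holds and some $H\in\Hc$ has a cycle, then $\IAP(\Hc)$ is Ackermann-complete.
\end{corollary}
\begin{proof}
Combine Theorems~\ref{th:ack} and~\ref{th:undec}.
\end{proof}

\begin{corollary}\label{cor:k}
$k$-IAP is undecidable for every $k\geq1$. For $k=1$, this holds even with only two guarded actions, neither of which violates the other.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{th:undec} to two disjoint loops if $k=1$, and to a cycle of length $k$ otherwise.
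\end{proof}

\section{NP-complete Fragments of IAP}
It remains to prove a converse of Corollary~\ref{cor:upper}. We will show that \textit{every} acyclic graph with many walks can simulate long computations. Four of its vertices will operate on the tape of a Turing machine, and the others will form a clock.

\subsection{Simulating Turing Machines}
\begin{definition}
A frame in an acyclic graph is a pair $(c,L)$ of a vertex $c$ and a set $L$ of four other vertices, such that each $a\in L$ has a path to $c$ that contains no other vertex of $L$.
\end{definition}

\begin{lemma}\label{lem:frame}
Let $H$ be acyclic with $n$ vertices, and let $m\geq1$ be an integer. If $W(H)>2n^{12}m$, then $H$ has a frame $(c,L)$ with $w(c)\geq m$.
\end{lemma}
\begin{proof}
Call a vertex $a$ \textit{heavy} if $w(a)\geq m$, and \textit{light} otherwise. Cutting a walk after its last heavy vertex splits it into a walk that ends in a heavy vertex and a walk that starts in a light one, where either part may be empty. If at most $n^{10}$ walks ended in each heavy vertex, we would get
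$$W(H)\leq(1+n^{11})(1+n(m-1))\leq2n^{12}m.$$
So more than $n^{10}$ walks end in some heavy vertex $c$.

Let $D$ be the set of vertices that can reach $c$, including $c$. Call a vertex of $D$ \textit{branching} if it has at least two out-neighbors in $D$, and let $\ell$ be the number of such vertices. A walk to $c$ is determined by its first vertex and a choice of successor for each branching vertex. Thus $n^{1+\ell}>n^{10}$, i.e., $\ell\geq10$.

Exactly $|D|-1-\ell$ vertices of $D$ have a unique out-neighbor in $D$. Hence we can choose a set $Y\subseteq D\setminus\{c\}$ of $\ell$ vertices, none of which is such a unique out-neighbor. For each branching vertex, pick two out-neighbors in $D$, and join them by an undirected edge if both are in $Y$. The resulting graph on $Y$ has at most $\ell$ edges, so its average degree is at most $2$. By Tur\'an's theorem, it has an independent set of size at least $\ell/3>3$. Let $L$ consist of four vertices of this set. Every vertex of $D\setminus\{c\}$ has an out-neighbor in $D\setminus L$. As $H$ is acyclic, following such edges leads to $c$.
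\end{proof}

Our Turing machines are nondeterministic and have one two-way infinite tape. Each step writes a symbol and moves the head to the left or to the right.

\begin{lemma}\label{lem:sim}
Given a Turing machine $M$ and an acyclic graph $H$ with $n$ vertices, we can compute in polynomial time an instance $I(M,H)$ with violation graph $H$ such that:
\begin{enumerate}
\item[(i)] if $I(M,H)$ is solvable, then $M$ accepts the empty tape;
\item[(ii)] if $M$ accepts the empty tape within $T\geq1$ steps and $W(H)>10n^{13}T$, then $I(M,H)$ is solvable.
\end{enumerate}
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:pad}, it suffices that the violation graph is a subgraph of $H$. If $H$ has no frame, we output an unsolvable instance without guarded actions; then (ii) is vacuous by Lemma~\ref{lem:frame}. Otherwise, we find a frame $(c,L)$ with maximal $m:=w(c)$ by trying all candidates. Write $L=\{f_0,f_1,t_0,t_1\}$, and let $K$ be $H$ without $L$. No vertex of $L$ is reachable from $c$, so $w(c)=m$ in $K$ as well. For each $a\in L$, fix an out-neighbor $\hat a$ in $K$ that can reach $c$ within $K$. We call $\hat a$ the \textit{supervisor} of $a$. Supervisors may coincide with each other or with $c$.

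\textit{The tape.} Let the tape symbols be $0,\dots,\lambda-1$, where $\lambda\geq2$ and $0$ is the blank. We store the tape to the left and to the right of the head as a pair $X=(X_1,X_2)$ of numbers in base $\lambda$, with the least significant digits next to the head. For symbols $d,d'$, define
$$\Shift_{d,d'}(X,Y)\ :\Longleftrightarrow\ X,Y\geq0,\quad Y_1=\lambda X_1+d,\quad X_2=\lambda Y_2+d'.$$
Writing $d$ and moving right leads from $X$ to $Y$, with $d'$ under the head, iff $\Shift_{d,d'}(X,Y)$. Writing $d'$ and moving left leads from $X$ to $Y$, with $d$ under the head, iff $\Shift_{d,d'}(Y,X)$. We use two pairs $Z^0,Z^1$ in alternation. Each of their four components is the difference of the counts of two new free actions. Let $\chi_i$ be the sum of the counts of the four free actions that belong to $Z^i$.

\textit{The control graph.} There is a node $(p,\gamma,i)$ for each state $p$, scanned symbol $\gamma$ and $i\in\{0,1\}$, where $i$ indicates that $Z^i$ holds the tape. The start node has the initial state and $\gamma=i=0$. For each such node, each instruction for $(p,\gamma)$ with new state $p'$, and each symbol $\gamma'$, we add a path of $2n+2$ edges with fresh inner nodes. We call it a \textit{step}. It enters, in this order:
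\begin{itemize}
\item a \textit{write node} of type $1-i$;
\item $n$ idle nodes, called the first \textit{pause};
\item a \textit{test node} with a type $j$ and symbols $d,d'$;
\item $n$ idle nodes, called the second pause, the last of which is $(p',\gamma',1-i)$.
\end{itemize}
For a move to the right, $j=i$, $d$ is the written symbol and $d'=\gamma'$. For a move to the left, $j=1-i$, $d'$ is the written symbol and $d=\gamma'$. In both cases, $\Shift_{d,d'}(Z^j,Z^{1-j})$ says that $Z^{1-i}$ and $\gamma'$ result from $Z^i$ by this instruction. We also add two \textit{final nodes}, with edges between them in both directions, and an edge into one of them from each $(p,\gamma,i)$ with $p$ accepting. Let $\theta_j$ be the sum of the counts of the edges that enter test nodes of type $j$.

\textit{The instance.} We extend the clock of $K$ by the actions in $L$, the free actions above, and the following conditions:
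\begin{itemize}
\item $c$ and $g$ require $\tau=\#s_c$ and $\at_q\geq0$ for all $q$. In addition, $g$ requires $\sum\at_q=1$, summed over the final nodes.
\item $f_i$ requires $\sum\at_q=1$, summed over the write nodes of type $i$. Its supervisor requires $\#f_i=\chi_i$.
\item $t_j$ requires $\sum\at_q=1$, summed over the test nodes of type $j$, and $\Shift_{d,d'}(Z^j,Z^{1-j})$. Here $d$ stands for the affine expression $\sum d(q)\,\at_q$, where $d(q)$ is the first symbol of the test node $q$, and similarly for $d'$. Its supervisor requires $\#t_j=\theta_j$.
\end{itemize}
All of these are counting conditions. The only new edges of the violation graph are $a\to\hat a$ for $a\in L$, so it is a subgraph of $H$.

\textit{Proof of (i).} Consider a solution. Deleting the added actions gives a solution of the clock, so Lemma~\ref{lem:clock} applies. Thus $\tau=k-1$ at the $k$-th occurrence of $c$, and $\tau=m$ at the goal. By Lemma~\ref{lem:control}, the edge actions form a walk. It consists of some number $r$ of steps that lead to an accepting state, followed by at least one more edge.

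The action $c$ occurs once for each value $\tau<m$, so it occurs $n$ times during each pause. By Lemma~\ref{lem:clock}(ii), if $a\to b$ in $K$, then an interval with $k$ occurrences of $b$ has at least $k-1$ occurrences of $a$. Each supervisor has a path to $c$ in $K$ with fewer than $n$ edges. Therefore \emph{every supervisor occurs during every pause}.

This has two consequences. First, consider a step whose test node has type $j$. Between the occurrences of $\hat t_j$ in its two pauses, $\theta_j$ grows by one. So $t_j$ occurs between them, and it can only do so at the test node. Hence the $\Shift$ condition of the step holds at some moment at its test node.

Second, if no write node of type $i$ is visited between two occurrences of $\hat f_i$, then $\#f_i$, and hence $\chi_i$, is the same at both. Since counts never decrease, $Z^i$ is constant between them. Now let $1\leq k\leq r$ and $i=k\bmod2$. No write node of type $i$ is visited from the first pause of step $k$ to the second pause of step $\min(k+1,r)$. So $Z^i$ has one and the same value $X^k$ at all moments at the test node of step $k$ and, if it exists, of step $k+1$. Similarly, if $r\geq1$, then $\chi_0=\#f_0=0$ at the occurrence of $\hat f_0$ in the second pause of step $1$. So $Z^0$ has the value $X^0:=(0,0)$ at the test node of step $1$.

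Together, these facts show that step $k$ is a correct step of $M$ from $X^{k-1}$ to $X^k$, for every $k\leq r$. Thus $M$ accepts the empty tape.

\textit{Proof of (ii).} By Lemma~\ref{lem:frame}, $m\geq5nT\geq(2n+2)T+1$. So the accepting computation gives a walk to a final node, which we can extend to exactly $m$ edges. Take a solution of the clock and insert the $k$-th edge directly after the $k$-th $s_c$. If this edge enters a write node of type $i$, follow it by free actions that set $Z^i$ to the next tape content, and by equally many occurrences of $f_i$. If it enters a test node of type $j$, follow it by one $t_j$. The inserted actions are applicable. The equations $\tau=\#s_c$, $\#f_i=\chi_i$ and $\#t_j=\theta_j$ hold at all occurrences of vertices of $K$ and at $g$. Hence we get a solution.
\end{proof}

\subsection{The Characterization}
For a machine $M$ and a word $u$, let $M_u$ be the machine that writes $u$ on the empty tape and then runs $M$. It is computable in polynomial time and takes $O(|u|+1)$ additional steps.

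\begin{theorem}\label{th:np}
Let $\Hc$ be a non-empty class of graphs. Then $\IAP(\Hc)$ is in NP iff there is a polynomial $P$ such that $W(H)\leq P(n)$ for every $H\in\Hc$, where $n$ is the number of vertices of $H$. In this case, $\IAP(\Hc)$ is NP-complete.
\end{theorem}
\begin{proof}
If $P$ exists, then all graphs in $\Hc$ are acyclic, and Corollary~\ref{cor:upper} gives membership in NP. Hardness follows as in \cite[Theorem 2]{hl23}: an ILP over $\N$ is a set of counting conditions for $g$, with one free action for each variable. Lemma~\ref{lem:pad} extends the empty violation graph to a fixed member of $\Hc$.

Now suppose that $\IAP(\Hc)$ is in NP but $P$ does not exist. By Corollary~\ref{cor:dec}, all graphs in $\Hc$ are acyclic. Fix a polynomial-time verifier such that an instance with violation graph in $\Hc$ is solvable iff it has a witness. We may assume that witnesses are bit strings whose length is a fixed polynomial in the size of the instance.

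We define a Turing machine $D$. Its input is a triple $\langle M,H,y\rangle$ of a machine, an acyclic graph given by its adjacency matrix, and a bit string. For each bit string $v$, write
$$I_v:=I(M_{\langle M,H,v\rangle},H),$$
and let $\ell$ be the witness length for $I_\varepsilon$, where $\varepsilon$ is the empty string.
\begin{itemize}
\item If $|y|<\ell$, then $D$ guesses witnesses for $I_{y0}$ and $I_{y1}$, and accepts iff the verifier accepts both.
\item If $|y|\geq\ell$, then $D$ accepts iff $y$ is not a witness for $I_\varepsilon$.
\end{itemize}
The machine $D$ runs in nondeterministic polynomial time. Now fix $M:=D$. Then $\ell$ is bounded by a polynomial in the number $n$ of vertices of $H$. So there is a polynomial $Q\geq1$, independent of $H$, such that $D_{\langle D,H,y\rangle}$ halts within $Q(n)$ steps whenever $|y|\leq\ell$. Since $P$ does not exist, we can choose $H\in\Hc$ with $W(H)>10n^{13}Q(n)$. By Lemma~\ref{lem:sim}, for all $|y|\leq\ell$:
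$$I_y\text{ has a witness}\iff I_y\text{ is solvable}\iff D\text{ accepts }\langle D,H,y\rangle.$$
For $|y|<\ell$, it follows that $I_y$ has a witness iff both $I_{y0}$ and $I_{y1}$ have one. By induction, $I_\varepsilon$ has a witness iff $I_y$ has one for every $y$ of length $\ell$. By the second rule for $D$, this holds iff no $y$ of length $\ell$ is a witness for $I_\varepsilon$. This is a contradiction.
\end{proof}

For example, for each fixed $h$, we get an NP-complete fragment from the graphs in which no walk has more than $h$ edges. The instances without violations of \cite{hl23} have $h=0$. Another NP-complete fragment is given by the acyclic graphs with at most one path between any two vertices, where $W(H)\leq n^2$. Acyclicity alone is not enough.

\begin{corollary}\label{cor:nexp}
$0$-IAP is NEXPTIME-complete, and it is not in NP.
\end{corollary}
\begin{proof}
An acyclic graph with $n$ vertices has at most $2^n-1$ walks, so Corollary~\ref{cor:upper} gives membership in NEXPTIME. The graph $H_n$ on $\{1,\dots,n\}$ with all edges $i\to j$ for $i<j$ has exactly $2^n-1$ walks. By Theorem~\ref{th:np}, $0$-IAP is not in NP. For hardness, let $M$ run in nondeterministic exponential time. Given $u$, let $T$ be the resulting exponential time bound for $M_u$. Choose $n$ polynomial in $|u|$ with $2^n-1>10n^{13}T$. By Lemma~\ref{lem:sim}, $I(M_u,H_n)$ is solvable iff $M$ accepts $u$.
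\end{proof}

Corollaries~\ref{cor:k} and~\ref{cor:nexp} contradict the NP upper bounds of \cite{hl23}. Those bounds rest on Theorem 3 of that paper, which says that a $0$-IAP instance is solvable if it has a \textit{relaxed} solution with one ordered copy of each action. A relaxed solution is a multi-valued partial order in which each action is applicable after exactly its predecessors. The following example shows that this step fails.

\begin{example}
Let $a,a'$ be free. Let $b$ require $\#a\geq1$ and $\#a'\leq0$, let $b'$ require $\#a'\geq1$ and $\#a\leq0$, and let $g$ require $\#b\geq1$ and $\#b'\geq1$. There are no $\sim$-cycles, and the partial order with $a<b<g$ and $a'<b'<g$ is a relaxed solution. However, $b$ needs the first $a$ to precede the first $a'$, and $b'$ needs the opposite. So there is no solution.
\end{example}

\section{Conclusion}
Table~\ref{tab:summary} covers every non-empty class of violation graphs.
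\begin{table}[ht]
\centering
\begin{tabular}{|l|l|}
\hline
Graphs in $\Hc$ & Complexity of $\IAP(\Hc)$\\ \hline\hline
Acyclic, $W$ polynomially bounded & NP-complete\\ \hline
Acyclic, $W$ not polynomially bounded & In NEXPTIME, not in NP\\
\quad in particular, all acyclic graphs ($0$-IAP) & NEXPTIME-complete\\ \hline
All have $\kappa\leq1$, some has $\kappa=1$ & Ackermann-complete\\ \hline
Some has $\kappa\geq2$ (e.g., $k$-IAP for $k\geq1$) & Undecidable\\ \hline
\end{tabular}
\caption{The complexity of IAP in terms of the violation graph on the guarded actions.}
\label{tab:summary}
\end{table}
The length of the longest cycle does not determine the complexity, since a single loop is compatible with both decidability and undecidability. What matters is how many walks start from each action. These numbers are easy to compute, and they tell a planner how many ordered copies of each guarded action it has to try. As Lemma~\ref{lem:blocks} only permutes a solution, this limit also preserves the optimal total cost of the actions.

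\section{Future Work}
Our lower bounds use arbitrarily many free actions and registers. When these are limited too, a graph with $\kappa\geq2$ need not lead to undecidability, as the result for two variables \cite{hl25} shows. A classification by the violation graph together with the number of registers remains open. It would also be interesting to reduce the factor $n^{13}$ in Lemma~\ref{lem:sim}, and to measure $W$ and $\kappa$ on the standard numeric benchmarks.

\end{document}
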